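# Single-Item MCMC Sampling for Nonsymmetric Determinantal Point Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonsymmetric determinantal point processes (NDPPs) model attraction between items as well as repulsion. Because of this attraction, the standard Markov chain for size-$k$ NDPPs exchanges two items at a time, and its best known mixing bound is quadratic in $k$. We show that both costs can be avoided when the skew-symmetric part of the kernel is at most $\tau$ times its symmetric part. If $\tau\le1$, every $k$-NDPP is strongly log-concave, so the single-item exchange chain mixes in $O(k\log k)$ steps. The threshold $1$ is exact. Single-item moves remain efficient beyond it: for every finite $\tau$, a chain that inserts or deletes one item has spectral gap at least $1/(24(1+\tau^2))$, whatever the number of items, the rank and the scale of the kernel. For fixed $\tau$, this yields a $k$-NDPP sampler that makes $\widetilde O(k)$ single-item moves, each in time logarithmic in the number of items.

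**Table 1.** Markov chains for NDPPs. Here $\tau$ is the skew ratio (Definition 1), $\gamma=1+\tau^2$, and $\bar k$ is the expected size of a sample.

| Chain | Task | Condition | Number of moves |
|---|---|---|---|
| Pair exchange (Alimohammadi et al., 2021; Han et al., 2022; Anari, 2026a) | $k$-NDPP | none | $\widetilde O(k^2)$ |
| Single exchange (**this work**) | $k$-NDPP | $\tau\le1$ | $O(k\log k)$ |
| Insert–delete (**this work**) | NDPP | $\tau<\infty$ | $\widetilde O(\gamma(1+\bar k))$ |
| Insert–delete (**this work**) | $k$-NDPP | $\tau<\infty$ | $\widetilde O(\gamma^{5/2}k)$ |

## 1. Introduction

A kernel $L\in\mathbb R^{n\times n}$ with $L+L^\top\succeq0$ defines an NDPP, which draws a set $T$ with probability proportional to $\det L_T$ (Gartrell et al., 2019). The symmetric part of $L$ makes items repel, and the skew-symmetric part lets them attract.

Han et al. (2022) gave an MCMC sampler for size-$k$ NDPPs whose steps take time sublinear in $n$. It exchanges a pair of items per step, since NDPPs lack the negative dependence that supports single-item chains, and it is run for about $k^2$ steps. Its runtime also contains a condition number $\kappa$ that compares the skew-symmetric part of the kernel with the symmetric part.

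In their analysis, this comparison affects only the cost of one step. We ask what it implies for the chain itself. *If the symmetric part controls the skew-symmetric part, are pair moves and quadratically many steps needed at all?*

### 1.1 Contributions

We show that neither is needed. We measure the control by a scale-free relative of $\kappa$, the skew ratio $\tau$.

First, $k$-NDPPs with $\tau\le1$ are strongly log-concave, although they can have positive correlations. This fails for every larger $\tau$ (Theorem 2).

Second, for every finite $\tau$ we prove a dimension-free spectral gap for the insert–delete chain (Theorem 3) and a bound on its entropy decay (Theorem 4). The gap survives a log-concave penalty on the size of the set. We use this to sample any $k$-NDPP of bounded skew ratio with nearly linearly many single-item moves (Theorem 6).

The class covers the tied kernels $L=V(I+\Sigma)V^\top$, with $\Sigma^\top=-\Sigma$, that were learned by Gartrell et al. (2021). These satisfy $\tau\le\|\Sigma\|$ for every feature matrix $V$. It excludes kernels whose skew-symmetric part leaves the range of the symmetric part, as is typical for the untied kernels of Han et al. (2022).

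### 1.2 Related Work

Single exchanges mix rapidly for symmetric $k$-DPPs (Anari et al., 2016), and in $O(k\log k)$ steps for all strongly log-concave distributions (Cryan et al., 2021; Anari et al., 2021). For $k$-NDPPs, Alimohammadi et al. (2021) introduced pair exchanges. The best published bound we know for that chain is $\widetilde O(k^2)$ (Anari, 2026a). Insert–delete dynamics have been analyzed for symmetric DPPs by Chen et al. (2025), and for ultra-log-concave measures by Chen and Wang (2026).

The closest technique is due to Anari (2026b), who proved a gap of $2/n$ for a two-item walk on purely skew-symmetric kernels. We borrow his idea of multiplying a test function by a vector of Pfaffians and counting excitations. We also use a Bochner identity in the spirit of Boudou et al. (2006), and the negative-fields localization of Chen and Eldan (2022). The main new step is Lemma 8, which bounds the excitations by the Dirichlet form of single deletions.

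## 2. Background

**Notation.** We write $[n]=\{1,\dots,n\}$, $\bar R=[n]\setminus R$, and $T\pm i$ for adding or removing an item. The principal submatrix on $T$ is $L_T$, the $i$-th basis vector is $\mathbf 1_i$, and $\|L\|$ is the operator norm. Throughout, $L=S+A$, where $S\succeq0$ is symmetric of rank $d\ge1$ and $A$ is skew-symmetric. The notation $\widetilde O$ hides polylogarithmic factors in $d$, $\gamma$, the inverse error, and the norm of the kernel on which the chain is run.

### 2.1 Nonsymmetric DPPs

The NDPP is $\mu(T)=\det L_T/\det(I+L)$, and the $k$-NDPP is $\mu$ conditioned on $|T|=k$. Put $e_j=\sum_{|T|=j}\det L_T$. Conditioning on $R\subseteq T$ gives the NDPP on $\bar R$ with kernel
$$L^R=L_{\bar R}-L_{\bar R,R}L_R^{-1}L_{R,\bar R}.$$

**Definition 1.** The *skew ratio* of $L$ is the least $\tau\ge0$ such that
$$|\operatorname{Im}v^*Lv|\le\tau\operatorname{Re}v^*Lv\quad\text{for all }v\in\mathbb C^n,$$
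or equivalently $\tau S\pm\mathrm iA\succeq0$. It is $\infty$ if no such $\tau$ exists. We set $\gamma=1+\tau^2$.

If $S\succ0$, then $\tau=\|S^{-1/2}AS^{-1/2}\|$. From now on $\tau<\infty$, and any upper bound may be used in its place. We need two standard facts about such *sectorial* matrices.

- **(F1)** $\det L_T>0$ if and only if $\det S_T>0$. Indeed, $S_Tx=0$ forces $A_Tx=0$, while $S_T\succ0$ gives $\det L_T>0$. So the support of $\mu$ consists of the independent sets of a matroid of rank $d$.
- **(F2)** The matrices $zL$ and $L+zI$ for $z>0$, and $L^{-1}$ and $L^R$ when defined, have skew ratio at most $\tau$. For the last one, $v^*L^Rv=w^*Lw$ with $w=(-L_R^{-1}L_{R,\bar R}v,\,v)$.

### 2.2 MCMC Sampling for $k$-NDPPs

The *single exchange chain* removes a uniformly random item from its current $k$-set, leaving $R$. It then adds $i\notin R$ with probability proportional to $L^R_{ii}$. The *pair exchange chain* removes two items and draws two from the $2$-NDPP with kernel $L^R$.

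## 3. Single-Item MCMC Sampling

Our examples are built from the block $J_\tau=\begin{pmatrix}1&\tau\\-\tau&1\end{pmatrix}$, which has skew ratio $\tau$.

### 3.1 Single Exchanges via Log-Concavity

**Theorem 2.** *Let $2\le k\le d$ and $\tau\le1$. Then $g_k(x)=\sum_{|T|=k}\det L_T\prod_{i\in T}x_i$ is strongly log-concave. From any start in the support, the single exchange chain is within total variation distance $\varepsilon$ of the $k$-NDPP after $O(k\log(k/\varepsilon))$ steps.*

*For every $\tau>1$ and $k\ge2$, there is a kernel of skew ratio $\tau$ for which $g_k$ is not strongly log-concave.*

The proof is in Appendix A.1. The theorem reaches beyond negative dependence. For $L=\mathrm{Diag}(J_1,I_6)$ and $k=3$, the sets containing both of the first two items have total weight $12$. Those containing neither have weight $20$, and those containing only a specified one have weight $15$. Since $12\cdot20>15^2$, the two items are positively correlated.

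### 3.2 Insertions and Deletions beyond the Threshold

For larger $\tau$ we let the size vary. Given positive weights $(\alpha_j)_{j\in\mathbb Z}$, define
$$\nu(T)\propto\alpha_{|T|}\det L_T.$$

**Algorithm 1 (Insert–delete chain).** In continuous time, from the current set $T$:

1. Delete each $i\in T$ at rate $1$.
2. Insert each $i\notin T$ at rate $(\alpha_{|T|+1}/\alpha_{|T|})\,\det L_{T+i}/\det L_T$.

This chain is reversible for $\nu$, with Dirichlet form
$$\mathcal E(f,g)=\sum_T\nu(T)\sum_{i\in T}\big(f(T)-f(T-i)\big)\big(g(T)-g(T-i)\big).$$
We write $\mathcal E(f)=\mathcal E(f,f)$. At stationarity the chain makes $2\,\mathbb E_\nu|T|$ moves per unit time. A constant gap therefore means relaxation within a constant number of moves per sampled item.

Call $\alpha$ *admissible* if the ratios $\alpha_j/\alpha_{j-1}$ are nonincreasing and lie in $[e^{-\delta},e^{\delta}]$, where $\delta=1/(10\gamma)$. Constant weights are admissible and give $\nu=\mu$.

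**Theorem 3.** *For admissible $\alpha$ and every $f$,*
$$\operatorname{Var}_\nu f\le24(1+\tau^2)\,\mathcal E(f).$$
*Some dependence on $\tau$ is necessary: for each $\tau\ge1$, there is a kernel of skew ratio $\tau$ for which the chain with constant weights has gap at most $4/\tau$.*

*Proof Sketch.* We write $\det L_T$ as the squared norm of a component of a Pfaffian vector. Two families of operators annihilate this vector. The first produces $\mathcal E(f)$, and the second produces another form $\mathcal D(f)$. A Bochner identity bounds the variance by a constant times $\mathcal E+\mathcal D$.

To remove $\mathcal D$, we reveal the items of $T$ at rate one. The conditional version of $\mathcal D$ must vanish like $e^{-s}$ at time $s$. Up to an error proportional to $\gamma\mathcal E$, however, it cannot decay faster than $e^{-s/2}$. Hence $\mathcal D=O(\gamma\mathcal E)$. Appendix A.2 gives the full proof. ∎

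## 4. Runtime Analysis

Starting from the empty set calls for a bound on entropy as well as variance.

**Theorem 4.** *There is an absolute constant $C$ such that, for constant weights and every $f>0$,*
$$\operatorname{Ent}_\mu f\le C\gamma\log(2\gamma d)\,\mathcal E(f,\log f).$$

**Proposition 5.** *Algorithm 1, started from $\emptyset$ with constant weights, samples the NDPP within total variation distance $\varepsilon$ using $\widetilde O(\gamma(1+\bar k))$ moves in expectation, where $\bar k=\mathbb E_\mu|T|$.*

*If $L=XWX^\top$ with $X\in\mathbb R^{n\times d}$, then after $O(nd^2)$ preprocessing, each move of Algorithm 1 takes $O(d^2\log n+d^3)$ arithmetic operations, for any weights.*

The proofs are in Appendices A.3 and A.4.

## 5. Extension from Unconstrained NDPPs to $k$-NDPPs

Rescaling $L$ leaves the $k$-NDPP unchanged. We choose a scale that makes size $k$ nearly the most likely, and then gradually penalize the other sizes.

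**Algorithm 2 (Single-item sampling for $k$-NDPPs).**

1. Set $z=\sqrt{e_{k-1}/e_{k+1}}$ if $k<d$, and $z=\max_{j<d}(e_j/e_d)^{1/(d-j)}$ if $k=d$. Replace $L$ by $zL$.
2. Run Algorithm 1 from $\emptyset$ with constant weights for time $t$.
3. Let $m=\lceil\log_2d\rceil$. For $\beta=2^{-m}\delta,\,2^{1-m}\delta,\dots,\delta$, continue for time $t$ with weights $\alpha_j=e^{-\beta|j-k|}$.
4. Return the current set if it has size $k$. Otherwise restart from line 2.

**Theorem 6.** *Let $1\le k\le d$ and $0<\varepsilon<1$. For a suitable $t=\widetilde O(\gamma)$, Algorithm 2 samples the $k$-NDPP within total variation distance $\varepsilon$, using $\widetilde O(\gamma^{5/2}k)$ insertions and deletions in expectation.*

The proof is in Appendix A.5. Line 1 needs only the eigenvalues of $WX^\top X$, so it fits within the preprocessing time of Proposition 5.

## 6. Conclusion

For NDPPs of bounded skew ratio, nearly linearly many single-item moves suffice. Up to $\tau=1$ the reason is log-concavity, and beyond it the insert–delete chain still has a dimension-free gap.

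We leave two questions open. The worst-case inverse gap is determined only to lie between orders $\tau$ and $\tau^2$. Also, our sampler for $\tau>1$ passes through sets of other sizes, and we have not proved a linear bound for the fixed-size exchange chain in that range.

## A. Proofs

### A.1 Proof of Theorem 2

We use the criterion of Brändén and Huh (2020). A homogeneous multiaffine polynomial of degree $k$ with nonnegative coefficients is strongly log-concave if and only if:

- its support is the set of bases of a matroid, and
- each partial derivative of order $k-2$ has a Hessian with at most one positive eigenvalue.

The first condition follows from (F1). For the second, a nonzero derivative corresponds to a set $R$ of size $k-2$ with $\det L_R>0$. Split $L^R=S'+A'$ into its symmetric and skew-symmetric parts, and let $s$ be its diagonal. The Hessian is $\det L_R$ times
$$\big(L^R_{ii}L^R_{jj}-L^R_{ij}L^R_{ji}\big)_{i,j}=ss^\top-(S'\circ S'-A'\circ A')=ss^\top-\operatorname{Re}(H\circ H),$$
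where $\circ$ is the entrywise product and $H=S'+\mathrm iA'$.

By (F2) and $\tau\le1$, the Hermitian matrix $H$ is positive semidefinite. The Schur product theorem gives $H\circ H\succeq0$, and hence $\operatorname{Re}(H\circ H)\succeq0$. So the Hessian has at most one positive eigenvalue.

Anari et al. (2021) prove that the single exchange chain of any distribution on $k$-sets with a log-concave generating polynomial mixes in $O(k\log(k/\varepsilon))$ steps. This gives the mixing bound.

For sharpness, take $L=\mathrm{Diag}(J_\tau,J_\tau,I_{k-2})$ and differentiate in the last $k-2$ variables. The Hessian has eigenvectors $(1,1,1,1)$ and $(1,1,-1,-1)$, with eigenvalues $\tau^2+3$ and $\tau^2-1$. Both are positive when $\tau>1$. ∎

### A.2 Proof of Theorem 3

For the example, take $L=\tau^{-1}J_\tau$ and let $f$ be the indicator of $\emptyset$. With $Z=\det(I+L)\ge2$, we have $\mathcal E(f)=2/(\tau Z)$ and $\operatorname{Var}f=(Z-1)/Z^2$. Their ratio is at most $4/\tau$.

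For the inequality, both sides are continuous in $L$, so by (F2) we may assume $S\succ0$. Scale $\alpha$ so that $\nu(T)=\alpha_{|T|}\det L_T$. Define
$$G=L^\top S^{-1}L=S+A^\top S^{-1}A,\qquad K=(I+G^{-1})^{-1}.$$
Then
$$S\preceq G\preceq\gamma S,\qquad \tfrac12(L^{-1}+L^{-\top})=G^{-1}.\tag{1}$$

For lists $v,w$ of $n$ vectors in a real inner product space, write $M[v,w]=\sum_{i,l}M_{il}\langle v_i,w_l\rangle$ and $M[v]=M[v,v]$. Put
$$\Gamma(v,w)=G[v]+2(AS^{-1})[v,w]+S^{-1}[w]=S[v]+S^{-1}[A^\top v+w].$$
This form satisfies
$$\Gamma(v,w)\ge G[v]/\gamma,\qquad\Gamma(v,w)\ge G^{-1}[w].\tag{2}$$
The first bound follows from (1). For the second, Cauchy–Schwarz gives
$$I[y,w]=I[y,A^\top v+w]-I[Ay,v]\le G[y]^{1/2}\,\Gamma(v,w)^{1/2}$$
for every list $y$, and we take $y=G^{-1}w$.

**The Pfaffian vector.** Let $\mathcal F$ be the real exterior algebra on $n$ item generators and $n$ auxiliary generators, with the monomials orthonormal. Let $a_i^*$ and $\eta_i^*$ be left multiplication by these generators, and let $a_i$ and $\eta_i$ be their adjoints. With $\{x,y\}=xy+yx$, we have $\{a_i,a_i^*\}=\{\eta_i,\eta_i^*\}=1$. All other anticommutators of these operators vanish.

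A *linear element* is a real combination $x$ of these $4n$ operators. Linear elements carry the inner product $\{x,y^*\}$, whose norm we denote by $|x|$. Since $x^*x+xx^*=|x|^2$, the operator norm of $x$ is at most $|x|$. For any list $(x_i)$ and $v\in\mathbb R^n$, write $x(v)=\sum_iv_ix_i$.

For $\phi\in\mathcal F$, let $\phi_T$ be the component whose set of item generators is $T$, and let $\phi_{(j)}=\sum_{|T|=j}\phi_T$. A function $f$ acts on $\mathcal F$ by multiplying $\phi_T$ by $f(T)$. It commutes with all $\eta_i$ and $\eta_i^*$. Define
$$\Psi=\exp\Big(\tfrac12\sum_{i,l}A_{il}a_i^*a_l^*+\sum_{i,l}(S^{1/2})_{il}a_i^*\eta_l^*\Big)1.$$
Its coefficients are the principal Pfaffians of $\begin{pmatrix}A&S^{1/2}\\-S^{1/2}&0\end{pmatrix}$. Summing their squares over the auxiliary sets gives
$$\|\Psi_T\|^2=\det\begin{pmatrix}A_T&(S^{1/2})_{T,:}\\-(S^{1/2})_{:,T}&I\end{pmatrix}=\det L_T.$$

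Define the lists
$$\theta=S^{-1/2}\eta,\qquad c=S\theta^*-A\theta,\qquad b=a-c,\qquad u=a^*+\theta.$$
Commuting $\theta$ and $a$ past the exponential gives $\theta\Psi=-a^*\Psi$ and $a\Psi=(Aa^*+S\theta^*)\Psi$. Hence $b_i\Psi=u_i\Psi=0$. Direct calculation gives
$$\begin{gathered}\{c_i,c_l\}=0,\qquad\{c_i,\theta_l\}=I_{il},\qquad\{c_i,c_l^*\}=G_{il},\\ \{\theta_i,\theta_l^*\}=(S^{-1})_{il},\qquad\{c_i,\theta_l^*\}=-(AS^{-1})_{il}.\end{gathered}\tag{3}$$
In particular, the $2n$ operators $b_i,u_i$ anticommute with one another.

Fix $f$ and set
$$\xi_i=b_if\Psi=(a_if-fa_i)\Psi,\qquad\zeta_i=u_if\Psi=(a_i^*f-fa_i^*)\Psi.$$
The vector $\xi_i$ is supported on sets that avoid $i$, and $\zeta_i$ on sets that contain $i$. Write $\xi_T,\zeta_T$ for the lists of their $T$-components. For $i\notin T$,
$$\|(\xi_i)_T\|^2=(f(T+i)-f(T))^2\det L_{T+i}.$$
Therefore $\mathcal E(f)=\sum_T\alpha_{|T|+1}I[\xi_T]$. Define
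$$\mathcal D(f)=\sum_T\alpha_{|T|}K[\zeta_T].$$
The theorem follows from the next two lemmas, because $\frac54(1+18\gamma)\le24\gamma$.

**Lemma 7.** $\operatorname{Var}_\nu f\le\frac54\big(\mathcal E(f)+\mathcal D(f)\big)$.

*Proof.* Let $t_j=\sqrt{\alpha_j/\alpha_{j-1}}$. Consider the two lists of $2n$ operators
$$P=(a,\ K^{1/2}\theta),\qquad Q=(-c,\ K^{1/2}a^*).$$
For $\phi\in\mathcal F$, $j\in\mathbb Z$ and $\rho\in[2n]$, put
$$Y^j_\rho=P_\rho\phi_{(j)}+t_jQ_\rho\phi_{(j-1)}.$$
Let $\mathcal H$ be the symmetric operator with $\langle\phi,\mathcal H\phi\rangle=\sum_{j,\rho}\|Y_\rho^j\|^2$. At the vector $\phi^f=\sum_j\sqrt{\alpha_j}\,(f\Psi)_{(j)}$, this form equals $\mathcal E(f)+\mathcal D(f)$.

Suppose $\mathcal H\phi=0$. Then $\theta\phi_{(0)}=0$, so $\phi_{(0)}$ is a scalar. The equations $a_i\phi_{(j)}=t_jc_i\phi_{(j-1)}$ then determine all other components. So the kernel of $\mathcal H$ is spanned by the unit vector $\phi^1$. The squared distance from $\phi^f$ to this line is $\operatorname{Var}_\nu f$. It thus suffices to prove $\mathcal H^2\succeq\frac45\mathcal H$.

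Put $x_j=\sum_\rho P_\rho^*Y^j_\rho$ and $y_j=\sum_\rho Q_\rho^*Y^j_\rho$. Then $(\mathcal H\phi)_{(j)}=x_j+t_{j+1}y_{j+1}$. Since $t_{j+1}\le t_j$,
$$\|\mathcal H\phi\|^2\ge\sum_j\Big(\|x_j\|^2+t_j^2\|y_{j-1}\|^2+2t_j\langle y_j,x_{j-1}\rangle\Big).\tag{4}$$

Each of the lists $P$, $Q$ and $P+Q$ consists of anticommuting operators. Hence
$$\begin{aligned}Z^j_{\rho\sigma}&:=P_\rho Y^j_\sigma+t_jQ_\rho Y^{j-1}_\sigma\\&=P_\rho P_\sigma\phi_{(j)}+t_j(P_\rho Q_\sigma+Q_\rho P_\sigma)\phi_{(j-1)}+t_jt_{j-1}Q_\rho Q_\sigma\phi_{(j-2)}\end{aligned}$$
is antisymmetric in $\rho,\sigma$. Consequently $-\sum_{\rho,\sigma}\langle Z^j_{\rho\sigma},Z^j_{\sigma\rho}\rangle\ge0$.

We expand this inequality with the following identity, valid for any lists $E,F$ of linear elements:
$$-\sum_{\rho,\sigma}\langle E_\rho Y_\sigma,F_\sigma Y'_\rho\rangle=\Big\langle\sum_\sigma F_\sigma^*Y_\sigma,\sum_\rho E_\rho^*Y'_\rho\Big\rangle-\sum_{\rho,\sigma}\{E_\rho^*,F_\sigma\}\langle Y_\sigma,Y'_\rho\rangle.$$
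After summing over $j$, the terms without anticommutators are exactly the right side of (4).

To write the remaining terms, let $v^j$ be the first half of the list $Y^{j+1}$, and let $w^j$ be $K^{1/2}$ times the second half of $Y^j$. By (3),
$$\|\mathcal H\phi\|^2\ge\sum_j\Big(I[v^j]+t_{j+2}^2G[v^j]+2t_{j+1}(AS^{-1})[v^j,w^j]+S^{-1}[w^j]+t_{j+1}^2I[w^j]\Big).$$
The $j$-th summand equals
$$I[v^j]+t_{j+1}^2I[w^j]+\Gamma(t_{j+1}v^j,w^j)-(t_{j+1}^2-t_{j+2}^2)\,G[v^j].$$

Admissibility gives $t_{j+1}^2-t_{j+2}^2\le2\delta t_{j+1}^2$. By the first bound in (2), the subtracted term is at most $2\delta\gamma=\frac15$ times the $\Gamma$ term. Also $t_{j+1}^2\ge\frac45$. By the second bound in (2), the summand is therefore at least $\frac45(I[v^j]+K^{-1}[w^j])$. These lower bounds sum to $\frac45\langle\phi,\mathcal H\phi\rangle$. ∎

**Lemma 8.** $\mathcal D(f)\le18\gamma\,\mathcal E(f)$.

*Proof.* For $s\ge0$ let $p=e^{-s}$. For $R\subseteq[n]$, let $M=M^{R,s}$ be the inverse of $(pI+G^{-1})_{\bar R}$, padded with zeros. Then $0\preceq pM\preceq I$. Define
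$$D(s)=\sum_{R\subseteq T}\alpha_{|T|}(1-p)^{|R|}p^{|T\setminus R|}\,M^{R,s}[\zeta_T].$$
Here $R$ is the part of $T$ seen by time $s$ when each item is revealed at rate one.

We have $D(0)=\mathcal D(f)$. The terms with $R=T$ vanish, because $(\zeta_i)_T=0$ for $i\notin T$. The matrices $M$ stay bounded as $s\to\infty$. Hence
$$D(s)=O(e^{-s}).\tag{5}$$

*The derivative.* Let $N$ multiply $\phi_T$ by $|T|$, and put
$$\Lambda=p^{N/2}\prod_{r\in R}a_r,\qquad\|\phi\|_R^2=\sum_j\alpha_{j+|R|}\|\phi_{(j)}\|^2.$$
Then $\|\Lambda\phi\|_R^2=\sum_{T\supseteq R}\alpha_{|T|}p^{|T\setminus R|}\|\phi_T\|^2$.

We have $\partial_sM=pM^2$. Revealing an item $i$ replaces $M$ by its Schur complement $M-M\mathbf 1_i\mathbf 1_i^\top M/M_{ii}$. With $y_i=\zeta(M\mathbf 1_i)$, it follows that
$$\begin{aligned}D'(s)&=\sum_R(1-p)^{|R|}\sum_{i\notin R}\Big(p\|\Lambda y_i\|_R^2-\frac{\|\Lambda a_i^*a_iy_i\|_R^2}{M_{ii}}\Big)\\&\ge p\sum_R(1-p)^{|R|}\sum_{i\notin R}\Big(\|\Lambda y_i\|_R^2-e^\delta\,\frac{\|\Lambda a_iy_i\|_R^2}{M_{ii}}\Big).\end{aligned}\tag{6}$$

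*The negative term.* Fix $R$ and $i\notin R$. Put $v=M\mathbf 1_i$ and $h_i=G^{-1}v$. The vector $pv+h_i$ agrees with $\mathbf 1_i$ on $\bar R$, and $\Lambda a_r=0$ for $r\in R$. Thus
$$\Lambda a_i=\Lambda\big(p\,a(v)+c(h_i)+b(h_i)\big).$$
Since $y_i=u(v)f\Psi$ and $b$ anticommutes with $u$, we have $b(h_i)y_i=-u(v)\xi(h_i)$. The vector $v$ vanishes on $R$, so we can move $\Lambda$ to the right:
$$(-1)^{|R|}\Lambda a_iy_i=\big(\sqrt p\,a(v)+c(h_i)\big)\Lambda y_i-\big(\sqrt p\,a^*(v)+\theta(v)\big)\Lambda\xi(h_i).$$
By (1) and (3), the squared norms of these two linear elements are
$$v^\top(pI+G^{-1})v=M_{ii}\qquad\text{and}\qquad v^\top(pI+S^{-1})v\le\gamma M_{ii}.$$

Each element has the form $x=x_1+x_0$, where $x_1$ shifts $N$ by one, $x_0$ preserves $N$, and $|x_1|\le|x|$. Conjugating by $\sqrt{\alpha_{N+|R|}}$ multiplies $x_1$ by a function of $N$ with values in $[e^{-\delta/2},e^{\delta/2}]$. So the operator norm of $x$ for $\|\cdot\|_R$ is at most $|x|+(e^{\delta/2}-1)|x_1|\le e^{\delta/2}|x|$. Therefore
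$$\frac{\|\Lambda a_iy_i\|_R^2}{M_{ii}}\le e^\delta\big(\|\Lambda y_i\|_R+\sqrt\gamma\,\|\Lambda\xi(h_i)\|_R\big)^2\le e^\delta\Big(\tfrac65\|\Lambda y_i\|_R^2+6\gamma\|\Lambda\xi(h_i)\|_R^2\Big).\tag{7}$$

*Summation.* Since $pM^2\preceq M$,
$$p\sum_R(1-p)^{|R|}\sum_{i\notin R}\|\Lambda y_i\|_R^2\le D(s).$$
Next, $\Lambda\xi_r=0$ for $r\in R$. On $\bar R$, the vectors $h_i$ are the columns of the contraction $I-pM$. Hence
$$\sum_R(1-p)^{|R|}\sum_{i\notin R}\|\Lambda\xi(h_i)\|_R^2\le\sum_R(1-p)^{|R|}\sum_l\|\Lambda\xi_l\|_R^2=\sum_T\alpha_{|T|}I[\xi_T]\le e^\delta\mathcal E(f).$$

As $\delta\le\frac1{10}$, we have $\frac65e^{2\delta}\le\frac32$ and $6e^{3\delta}\le9$. Substituting (7) into (6) gives
$$D'(s)\ge-\tfrac12D(s)-9\gamma e^{-s}\mathcal E(f).$$
Thus $(e^{s/2}D)'\ge-9\gamma e^{-s/2}\mathcal E(f)$. Integrating over $[0,\infty)$ and using (5) yields $D(0)\le18\gamma\mathcal E(f)$. ∎

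### A.3 Proof of Theorem 4

Normalize $\mathbb E_\mu f=1$. Write $E=\mathcal E(\sqrt f)$ and $\mathcal I=\mathcal E(f,\log f)$, so that $\mathcal I\ge4E$. Define
$$m_i=\sum_{T\ni i}\mu(T),\qquad q_i=\sum_{T\ni i}\mu(T)f(T),\qquad r_i=\sum_{T\ni i}\mu(T)f(T-i).$$

**Step 1: two bounds on marginals.** We claim that
$$\sum_i(\sqrt{q_i}-\sqrt{m_i})^2\le38\gamma E,\qquad r_i\le\lambda m_i,\quad\text{where }\lambda=\gamma(1+\sqrt E)^2.\tag{8}$$
Both are continuous in $L$, so within this step we may assume $S\succ0$. Use Appendix A.2 for the function $\sqrt f$. Let $\psi=\Psi/\|\Psi\|$ and $\phi=\sqrt f\,\psi$, which are unit vectors. Then
$$m_i=\|a_i\psi\|^2,\qquad q_i=\|a_i\phi\|^2,\qquad r_i=\|c_i\phi\|^2.$$

Let $\mathcal A$ be the span of all $b_i$ and $u_i$. By (2) and (3), their Gram matrix has the quadratic form
$$I[v]+I[w]+\Gamma(v,w)\ge I[v]+K^{-1}[w].$$
So $\mathcal A$ has dimension $2n$, and the inverse Gram matrix is at most $\mathrm{Diag}(I,K)$. The trace on $\mathcal A$ of the form $x\mapsto\|x\phi\|^2$ is therefore at most $E+\mathcal D(\sqrt f)\le19\gamma E$, by Lemma 8.

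The elements of $\mathcal A$ anticommute, so its orthogonal complement is $\mathcal A^*$. Write $a_i=g_i+h_i^*$, where $g_i$ and $h_i$ are the projections of $a_i$ and $a_i^*$ onto $\mathcal A$. These are projections of an orthonormal family, so
$$\sum_i\big(\|g_i\phi\|^2+\|h_i\phi\|^2\big)\le19\gamma E.$$
Since $\mathcal A$ annihilates $\psi$, we have $m_i=|h_i|^2$. Hence $\|h_i^*\phi\|^2=m_i-\|h_i\phi\|^2$, and
$$|\sqrt{q_i}-\sqrt{m_i}|\le\|g_i\phi\|+\|h_i\phi\|.$$
This proves the first bound in (8).

For the second, let $v=K\mathbf 1_i$, so that
$$c_i=\big(a(v)+c(G^{-1}v)\big)-b(v).$$
The bracket has squared norm $K_{ii}$, and $\|b(v)\phi\|^2\le\|v\|^2E\le K_{ii}E$. Thus $r_i\le K_{ii}(1+\sqrt E)^2$.

Finally, $m_i$ is the $i$-th diagonal entry of $(I+L^{-1})^{-1}$. The matrix $I+L^{-1}$ has symmetric part $K^{-1}$ and skew ratio at most $\tau$. Applying (1) to it gives $m_i\ge K_{ii}/\gamma$, which completes (8).

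**Step 2: entropy of the marginals.** Discard the items with $m_i=0$, and put $H_i=q_i\log(q_i/m_i)-q_i+m_i$. We claim that
$$\sum_iH_i\le C\gamma\log(2\gamma d)\,\mathcal I.\tag{9}$$

By the log-sum inequality, $\mathcal I\ge\sum_i(q_i-r_i)\log(q_i/r_i)$, and each term is nonnegative. If $q_i>4\lambda^2m_i$, then (8) gives $q_i/r_i\ge2\sqrt{q_i/m_i}\ge4$. The $i$-th term is then at least $\frac38q_i\log(q_i/m_i)\ge\frac38H_i$. So these items contribute at most $3\mathcal I$ to (9).

For the other items, use
$$x\log x-x+1\le(2+\log^+x)(\sqrt x-1)^2,$$
which follows from Taylor's theorem in the variable $\sqrt x$. Since $\sum_i(q_i+m_i)\le2d$, these items contribute at most
$$\big(2+\log(4\lambda^2)\big)\min\{38\gamma E,\ 2d\}.$$
If $E\le d$, then $\lambda\le4\gamma d$. If $E>d$, then $d\log\lambda\le d\log(4\gamma d)+E$. In both cases the contribution is $O(\gamma\log(2\gamma d)E)$. This proves (9).

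**Step 3: localization.** Draw $T\sim\mu$, and reveal its items independently at rate one. Given the revealed set $R$ at time $s$, the set $T\setminus R$ is an NDPP with kernel $e^{-s}L^R$. By (F1) and (F2), inequality (9) applies to it.

Let $F_s$ be the conditional mean of $f$. Let $m_i,q_i,H_i$ now refer to the conditional law and to the function $f/F_s$. Item $i$ is revealed at conditional rate $m_i$, and this multiplies $F_s$ by $q_i/m_i$. Between jumps, $F_s'=-F_s\sum_i(q_i-m_i)$. Therefore
$$\frac{d}{ds}\mathbb E[F_s\log F_s]=\mathbb E\Big[F_s\sum_iH_i\Big]\le C\gamma\log(2\gamma d)\,e^{-s}\,\mathcal I.$$
The factor $e^{-s}$ appears because the conditional Dirichlet form sums only over the unrevealed items. Since $F_0=1$ and $F_\infty=f(T)$, integration over $s$ proves the theorem. ∎

### A.4 Proof of Proposition 5

The nonzero eigenvalues of $L$ have positive real part. So $\det(I+xL)$ factors into linear and quadratic polynomials with nonnegative coefficients. Under $\mu$, the size $|T|$ is thus distributed as a sum of independent variables with values in $\{0,1,2\}$. By convexity,
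$$\mathbb E_\mu e^{|T|}\le e^{4\bar k},\qquad\mathbb E_\mu e^{-|T|}\le e^{-2\bar k/5}.\tag{10}$$

The initial relative entropy is $H_0=\log\det(I+L)$. For $0<x\le1$, the quantity $x\,\partial_x\log\det(I+xL)$ is the mean size for the kernel $xL$, which is at most $\bar k$. At $x=1/(1+d\|L\|)$ we have $\log\det(I+xL)\le1$. Hence
$$H_0\le1+\bar k\log(1+d\|L\|).$$

By Theorem 4 and Pinsker's inequality, time
$$t=O\big(\gamma\log(2\gamma d)\log((2+H_0)/\varepsilon)\big)$$
suffices. Relative entropy never increases, so its variational formula and (10) bound the expected size at all times by $H_0+4\bar k$. Deletions occur at rate $|T|$, and the number of insertions is the number of deletions plus the final size. The expected number of moves is therefore at most $(2t+1)(H_0+4\bar k)$.

To implement a move from the set $R$, we use the tree of Gillenwater et al. (2019), as Han et al. (2022) do. With $x_i^\top$ the rows of $X$,
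$$\frac{\det L_{R+i}}{\det L_R}=\langle W^R,x_ix_i^\top\rangle,\qquad W^R=W-WX_{R,:}^\top L_R^{-1}X_{R,:}W.$$
The inner product vanishes for $i\in R$. Computing $W^R$ costs $O(d^3)$. A balanced binary tree of partial sums of the matrices $x_ix_i^\top$ is built once, in time $O(nd^2)$. Its root gives the total insertion rate, and one descent selects an item in time $O(d^2\log n)$. ∎

### A.5 Proof of Theorem 6

**The choice of scale.** The coefficients $e_0,\dots,e_d$ of $\det(I+xL)$ are positive. They satisfy
$$e_{j-1}e_{j+2}\le e_je_{j+1},\qquad e_{k-1}e_{k+1}\le\gamma e_k^2.\tag{11}$$

For the first inequality, the zeros of this polynomial lie in the open left half-plane. The Hurwitz matrix $(e_{2l-i})_{i,l}$ of such a polynomial is totally nonnegative (Asner, 1970). The inequality is the nonnegativity of one of its $2\times2$ minors.

For the second, let $\vartheta=\arctan\tau$. The nonzero eigenvalues of $L$ have arguments in $[-\vartheta,\vartheta]$. So all zeros of $\sum_je_j\exp(\mathrm i(j-k)\vartheta)\,x^j$ lie in the closed upper half-plane. By the Hermite–Biehler theorem, $\sum_je_j\cos((j-k)\vartheta)\,x^j$ has only real zeros. Newton's inequality then gives $e_k^2\ge e_{k-1}e_{k+1}\cos^2\vartheta$, and $\cos^2\vartheta=1/\gamma$.

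Let $\mu$ now be the NDPP with kernel $zL$, and put $\pi_j=\mu(|T|=j)$. We claim that
$$\pi_j\le\sqrt\gamma\,\pi_k\quad\text{for all }j.\tag{12}$$
For $k=d$, this is immediate from the choice of $z$. For $k<d$, the first inequality in (11) shows that $\pi_{j+2}/\pi_j$ is nonincreasing, and this ratio equals $1$ at $j=k-1$. So every $\pi_j$ is at most $\max\{\pi_k,\pi_{k+1}\}$. The second inequality gives $\pi_{k+1}^2=\pi_{k-1}\pi_{k+1}\le\gamma\pi_k^2$, which proves (12).

In particular, $\pi_k\ge1/B$ with $B=(d+1)\sqrt\gamma$. By (10), $\bar k\le\frac52(k+\log B)$.

**Accuracy.** Let $\nu_\beta(T)=e^{-\beta||T|-k|}\mu(T)/Z_\beta$, where $1/B\le Z_\beta\le1$. Its weights are admissible for $\beta\le\delta$. Consecutive stages satisfy
$$1+\chi^2(\nu_\beta\,\|\,\nu_{2\beta})=Z_{2\beta}/Z_\beta^2\le B.$$
For the first value of $\beta$, we have $\mu/\nu_\beta\le e^{\beta d}\le B$, so the same bound holds there.

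Put $\varepsilon'=\varepsilon/(100d\gamma^{3/2})$. By Proposition 5 and Theorem 3, we can choose $t=\widetilde O(\gamma)$ so that each of the $m+2$ stages adds at most $\varepsilon'/(m+2)$ to the total variation error. The final law is then within $\varepsilon'$ of $\nu_\delta$. By (12),
$$\nu_\delta(|T|=k)\ge\frac1{\sqrt\gamma\,(1+2/\delta)}\ge\frac1{21\gamma^{3/2}}.$$
Conditioned on this event, $\nu_\delta$ is exactly the $k$-NDPP. So the output has error at most $\varepsilon$, and the expected number of attempts is $O(\gamma^{3/2})$.

**Number of moves.** Line 2 makes $\widetilde O(\gamma k)$ moves in expectation, by Proposition 5.

Consider a stage of line 3, started exactly from the preceding target. Its law satisfies $1+\chi^2(\,\cdot\,\|\,\nu_\beta)\le B$ at all times, and $\nu_\beta\le B\mu$. Cauchy–Schwarz and (10) give $\mathbb Ee^{|T|/2}\le Be^{2\bar k}$, so
$$\mathbb E|T|\le2\log B+4\bar k.$$
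The actual starting law changes this expectation by at most $d\varepsilon'\le1$.

Counting moves as in Appendix A.4, one attempt makes $\widetilde O(\gamma k)$ moves in expectation. The attempts are independent, so Wald's identity gives a total of $\widetilde O(\gamma^{5/2}k)$. ∎
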